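# A short proof of strong convergence of a splitting algorithm for monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Cho, Qin and Wang for a viscosity splitting algorithm with summable errors in a real Hilbert space. The algorithm seeks a point, assumed to exist, that is both a fixed point of a strict pseudocontraction and a zero of the sum of an inverse-strongly monotone mapping and a maximal monotone operator. We show that each ball about the expected limit is eventually invariant under the error-free steps, and then compare the iterates with an orbit started at that limit. We work under the original hypotheses, except that the two conditions on differences of consecutive parameters are not needed.

**Keywords:** maximal monotone operator; strict pseudocontraction; forward-backward splitting; viscosity approximation; invariant ball

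## 1 Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $I$ is the identity. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence.

For a mapping $S:C\to C$, write $F(S)$ for its set of fixed points. We call $S$ *nonexpansive* if it is $1$-Lipschitz, and *contractive* if it has a Lipschitz constant smaller than $1$. For nonexpansive $S$ we have
$$F(S)=\{q\in C:\|Sx-q\|\le\|x-q\|\text{ for all }x\in C\},$$
where the inclusion $\supset$ follows by taking $x=q$. Thus $F(S)$ is the intersection of $C$ with closed half-spaces, and is closed and convex.

A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
Following Browder and Petryshyn [1], we call $S:C\to C$ a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if
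$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.$$
On writing $S=I-(I-S)$ and expanding the left side, this says exactly that $I-S$ is $\frac{1-\kappa}{2}$-inverse-strongly monotone.

An operator $B:H\rightrightarrows H$ is *monotone* if $\langle x-y,g-h\rangle\ge0$ whenever $g\in Bx$ and $h\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension. By Minty's theorem, the resolvent $J_r=(I+rB)^{-1}$ is then a single-valued mapping of $H$ into $\operatorname{Dom}(B)$ for each $r>0$. The metric projection onto a nonempty closed convex set $K$ is nonexpansive, and $p=\operatorname{Proj}_Kx$ satisfies $\langle x-p,q-p\rangle\le0$ for all $q\in K$. Besides these facts, the main proof takes for granted only the contraction principle and the weak sequential compactness of bounded closed convex sets. All of them can be found in [2].

The proximal point algorithm [3] finds a zero of $B$ by iterating resolvents, but its convergence can fail to be strong [4]. One remedy, due to Halpern [5], is to give a small weight to a fixed anchor at each step. Moudafi's viscosity method [6] replaces the anchor by a contractive mapping. Cho, Qin and Wang [7, Theorem 2.1] combined viscosity with forward-backward splitting and obtained strong convergence to a point of $F(S)\cap(A+B)^{-1}(0)$. Their proof bounds the iterates, compares consecutive steps using the resolvent identity and Suzuki's lemma [8], shows that several residuals vanish, and ends with a lemma on real sequences.

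Shorter arguments are known for closely related iterations. Maingé [9] avoids comparing consecutive steps by examining the indices at which the distance to the solution increases. This method was developed by Saejung and Yotkaew [10] and, for strongly nonexpansive sequences of mappings, by Aoyama and Toyoda [11]. A scalar lemma based on level crossings appears in [12, Lemma 3.1]. The most economical argument known to us is the one written out by Sulaver [13, Lemmas 2.1, 2.2 and Theorem 3.1]. It has four stages:

1. an inductive bound on the orbit;
2. a recursion for the squared distance to the limit, with a signed term and a dissipation term;
3. a weak compactness argument along selected subsequences;
4. a convergence lemma for such recursions, refining that of Xu [14].

The aim of this paper is to prove the theorem of [7] with only the weak compactness argument and a comparison of two orbits. We apply compactness to the step mappings on a fixed ball, instead of to the iterates, and find that each ball about the expected limit is eventually invariant. Boundedness is automatic there, and the errors do not appear. The steps are contractive, so the iterates are drawn to an orbit trapped in the ball. The fourth stage thereby shrinks to the fact that $\prod(1-t_n)=0$ when $t_n\in(0,1)$ and $\sum t_n=\infty$.

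Several ingredients are borrowed. Looking only at steps that move outward is Maingé's idea [9]. The principle that an averaged step which nearly preserves the distance to a fixed point hardly moves is the strong nonexpansiveness of Bruck and Reich [15]. Inequality (2.4) below is of the kind used for implicit regularization paths by Browder [16] and Moudafi [6]. Comparison with an exact orbit started at a late time is a standard way to remove summable errors; see [17, 18]. Our contribution is to prove invariance of the balls and to start the comparison orbit at the limit itself, so that this one comparison also gives convergence. We have not seen this argument in earlier work on these iterations.

Section 2 contains the theorem and its proof, and Section 3 gives applications. We first record two standard lemmas, with their proofs.

**Lemma 1.1** *Let $M:C\to H$ be $\mu$-inverse-strongly monotone.*

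(i) *For $t\ge0$ and $x,y\in C$,*
$$\|(I-tM)x-(I-tM)y\|^2\le\|x-y\|^2-t(2\mu-t)\|Mx-My\|^2.$$

(ii) *If $u_n,q\in C$, $u_n\rightharpoonup q$ and $Mu_n\to0$, then $Mq=0$.*

*Proof* For (i), expand the square. For (ii), note that $\mu\|Mu_n-Mq\|^2\le\langle Mu_n-Mq,u_n-q\rangle\to0$. $\square$

**Lemma 1.2** *Let $B$ be maximal monotone.*

(i) *For $r>0$ and $x,y\in H$,*
$$\|J_rx-J_ry\|^2\le\|x-y\|^2-\|(x-J_rx)-(y-J_ry)\|^2.$$

(ii) *If $u_n\rightharpoonup q$, $g_n\in Bu_n$ and $g_n\to0$, then $0\in Bq$.*

*Proof* (i) The vectors $J_rx-J_ry$ and $(x-J_rx)-(y-J_ry)$ have sum $x-y$. Their inner product is nonnegative, because $x-J_rx\in rBJ_rx$ and likewise for $y$.

(ii) Whenever $g\in Bx$, we have $\langle q-x,-g\rangle=\lim\langle u_n-x,g_n-g\rangle\ge0$. Maximality gives $0\in Bq$. $\square$

## 2 Convergence analysis

**Theorem 2.1** *Suppose that $A:C\to H$ is $\alpha$-inverse-strongly monotone, $B$ is maximal monotone on $H$ with $\operatorname{Dom}(B)\subset C$, $S:C\to C$ is a $\kappa$-strict pseudocontraction, and $f:C\to C$ is contractive with constant $\beta\in[0,1)$. Suppose also that*
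$$\Omega:=F(S)\cap(A+B)^{-1}(0)\neq\emptyset.$$
*Starting from any $x_0\in C$, define*
$$\begin{cases}z_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ y_n=J_{r_n}(z_n-r_nAz_n+e_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)\bigl(\gamma_ny_n+(1-\gamma_n)Sy_n\bigr),\end{cases}\tag{2.1}$$
*where $\alpha_n,\beta_n\in(0,1)$, $e_n\in H$ and, for some constants $a,b,c$,*

- (a) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- (b) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (c) $\kappa\le\gamma_n\le a<1$;
- (d) $0<b\le r_n\le c<2\alpha$;
- (e) $\sum\|e_n\|<\infty$.

*Then $x_n\to\bar x$, where $\bar x$ is the unique point with $\bar x=\operatorname{Proj}_\Omega f(\bar x)$.*

*Proof* Put
$$T_n=I-(1-\gamma_n)(I-S),\qquad Q_n=J_{r_n}(I-r_nA).$$
These map $C$ into $C$. They are nonexpansive by (c), (d) and part (i) of the lemmas. Clearly $F(T_n)=F(S)$, and $Q_nx=x$ means $x-r_nAx\in x+r_nBx$, that is, $0\in Ax+Bx$. So $\Omega=F(T_n)\cap F(Q_n)$ is closed and convex, and the contractive mapping $\operatorname{Proj}_\Omega f$ has a unique fixed point $\bar x$.

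Move the origin to $\bar x$. Then subtract the constant vector $A0$ from $A$ and add it to $B$. This changes neither $A+B$ nor the iteration, since $y_n$ is determined by $z_n+e_n-y_n\in r_n(Az_n+By_n)$. We may therefore assume that $\bar x=0$ and
$$S0=0,\qquad A0=0,\qquad 0\in B0,\qquad \langle f(0),q\rangle\le0\quad(q\in\Omega).\tag{2.2}$$
In particular, $I-r_nA$, $J_{r_n}$ and $T_n$ fix $0$, so they do not increase norms. The error-free step of (2.1) is the mapping
$$V_n=\beta_nI+(1-\beta_n)T_nQ_n\bigl(\alpha_nf+(1-\alpha_n)I\bigr):C\to C.$$
Fix $\varepsilon>0$ and let $D=\{x\in C:\|x\|\le\varepsilon\}$.

**Step 1.** *We have $V_n(D)\subset D$ for all large $n$.*

Otherwise, for infinitely many $n$ there is a point $x\in D$ with $\|V_nx\|>\varepsilon$. We take limits along these $n$, and suppress the dependence on $n$ of $x$ and of the points
$$z=\alpha_nf(x)+(1-\alpha_n)x,\qquad u=z-r_nAz,\qquad y=J_{r_n}u,\qquad w=T_ny.$$
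Since $f$ is bounded on $D$ and $\alpha_n\to0$, we have $z-x\to0$. Since $V_nx=\beta_nx+(1-\beta_n)w$ lies outside the convex set $D$, so does $w$. Hence
$$\|x\|\le\varepsilon<\|w\|\le\|y\|\le\|u\|\le\|z\|\le\varepsilon+o(1).\tag{2.3}$$
The norms of $w,y,u,z$ thus all tend to $\varepsilon$. Part (i) of the lemmas and the expansion of $\|V_nx\|^2$ now give
$$\begin{aligned}r_n(2\alpha-r_n)\|Az\|^2&\le\|z\|^2-\|u\|^2\to0,\\ \|u-y\|^2&\le\|u\|^2-\|y\|^2\to0,\\ \beta_n(1-\beta_n)\|x-w\|^2&=\beta_n\|x\|^2+(1-\beta_n)\|w\|^2-\|V_nx\|^2\le\|w\|^2-\varepsilon^2\to0.\end{aligned}$$
By (b) and (d), all differences between $x,z,u,y,w$ tend to $0$. Along a subsequence, these five points therefore have a common weak limit $q\in D$. Moreover, by (c) and (d),
$$Az\to0,\qquad By\ni\frac{u-y}{r_n}\to0,\qquad (I-S)y=\frac{y-w}{1-\gamma_n}\to0.$$
Part (ii) of the lemmas yields $Aq=0$, $0\in Bq$ and $Sq=q$. So $q\in\Omega$.

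On the other hand, $\|z\|^2=\alpha_n\langle f(x),z\rangle+(1-\alpha_n)\langle x,z\rangle$, and $\langle x,z\rangle\le\|z\|^2$ by (2.3). As $\alpha_n>0$, it follows that
$$\|z\|^2\le\langle f(x),z\rangle\le\beta\varepsilon\|z\|+\langle f(0),z\rangle.\tag{2.4}$$
Passing to the limit and using (2.2), we get $\varepsilon^2\le\beta\varepsilon^2+\langle f(0),q\rangle\le\beta\varepsilon^2$. This contradicts $\beta<1$.

**Step 2.** *We have $x_n\to0$.*

The mapping $V_n$ has Lipschitz constant $1-t_n$, where $t_n=(1-\beta)(1-\beta_n)\alpha_n$, and $\sum t_n=\infty$ by (a) and (b). Also $\|x_{n+1}-V_nx_n\|\le\|e_n\|$, because $T_nJ_{r_n}$ is nonexpansive.

Take any $N$ such that $V_n(D)\subset D$ for all $n\ge N$. Set $v_N=0$ and $v_{n+1}=V_nv_n$. For $n\ge N$ we then have $v_n\in D$ and
$$\|x_{n+1}-v_{n+1}\|\le(1-t_n)\|x_n-v_n\|+\|e_n\|.$$
Consequently,
$$\|x_n\|\le\varepsilon+\|x_N\|\prod_{k=N}^{n-1}(1-t_k)+\sum_{k\ge N}\|e_k\|.$$
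The product tends to $0$, so $\limsup\|x_n\|\le\varepsilon+\sum_{k\ge N}\|e_k\|$. Let $N\to\infty$, using (e), and then let $\varepsilon\to0$. $\square$

**Remark 2.2** Theorem 2.1 of [7] is the statement above under the additional assumptions $\gamma_n>0$, $|\gamma_{n+1}-\gamma_n|\to0$ and $\sum|r_n-r_{n-1}|<\infty$. The last two serve there to compare consecutive steps, which we never do. That such conditions can be dropped was already known for related iterations [10, 11, 13]. Step 2 does use nonexpansiveness between arbitrary pairs of points. So, unlike the argument of [13], ours does not cover mappings that are merely quasi-nonexpansive.

The choice $\kappa=\gamma_n=0$ gives the nonexpansive case.

**Corollary 2.3** *Let $A$, $B$ and $f$ be as in Theorem 2.1, and let $S:C\to C$ be nonexpansive with $\Omega\ne\emptyset$. Suppose that $\alpha_n,\beta_n\in(0,1)$ and that* (a), (b), (d), (e) *hold. Then, for any $x_0\in C$, the iteration*
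$$z_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)SJ_{r_n}(z_n-r_nAz_n+e_n)$$
*converges strongly to the fixed point of $\operatorname{Proj}_\Omega f$.*

## 3 Applications

We turn to the three problems considered in [7, Section 3]. In this section $A$, $S$, $f$, $x_0$ and the parameters are as in Theorem 2.1, including conditions (a)–(e). The first problem is to find a zero of a sum.

**Theorem 3.1** *Let $B$ be maximal monotone with $\operatorname{Dom}(B)\subset C$, and suppose that $K=(A+B)^{-1}(0)$ is nonempty. Then the iteration* (2.1) *with $S=I$ converges strongly to the fixed point of $\operatorname{Proj}_Kf$.*

*Proof* Here $F(S)=C$, so $\Omega=K$ in Theorem 2.1. $\square$

The second problem is the variational inequality, with solution set
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

**Theorem 3.2** *Suppose that $K=F(S)\cap VI(C,A)$ is nonempty. Then the iteration* (2.1)*, with $\operatorname{Proj}_C$ in place of $J_{r_n}$, converges strongly to the fixed point of $\operatorname{Proj}_Kf$.*

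*Proof* Let $B$ be the normal cone operator of $C$. It is maximal monotone, with domain $C$ and resolvents $\operatorname{Proj}_C$ [2]. Since $-Ax\in Bx$ means $x\in VI(C,A)$, Theorem 2.1 applies. $\square$

The third is an equilibrium problem. Let $\Phi:C\times C\to\mathbb R$ be convex and lower semicontinuous in its second variable, and suppose that for all $x,y,z\in C$,
$$\Phi(x,x)=0,\qquad\Phi(x,y)+\Phi(y,x)\le0,\qquad\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y).$$
Put $B_\Phi x=\{g\in H:\Phi(x,y)\ge\langle g,y-x\rangle\text{ for all }y\in C\}$ for $x\in C$, and $B_\Phi x=\emptyset$ otherwise. Takahashi, Takahashi and Toyoda [19] proved that $B_\Phi$ is maximal monotone, and that its resolvent $R_r$ sends $x\in H$ to the unique $z\in C$ satisfying
$$\Phi(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad(y\in C).$$

**Theorem 3.3** *Let $\Phi$ be as above, and suppose that*
$$K=\{x\in F(S):\Phi(x,y)+\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}$$
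*is nonempty. Then the iteration* (2.1)*, with $R_{r_n}$ in place of $J_{r_n}$, converges strongly to the fixed point of $\operatorname{Proj}_Kf$.*

*Proof* The inequalities defining $K$ say that $-Ax\in B_\Phi x$. Apply Theorem 2.1 with $B=B_\Phi$. $\square$

The term $\langle Ax,y-x\rangle$ is absent from the solution set in [7, Theorem 3.6], but it is needed in general. For $C=H=\mathbb R$, $\Phi=0$, $A=S=I$ and $f\equiv1$, the limit is $0$, whereas omitting the term would predict $1$.
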